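# ON THE OPTIMAL RATE OF NEWTON-TYPE METHODS FOR STRONGLY CONVEX MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the minimization of the maximum of a family of strongly convex functions on $\mathbb R^n$, with fixed bounds on their Hessians and on the Lipschitz constants of the Hessians. A method may evaluate all the functions, with their first two derivatives, at successive points. For $q$ functions, we show that the worst-case number of points which the best deterministic method needs to locate the solution within $\varepsilon$ is, up to an additive constant,

$$\log_2\ln(1/\varepsilon)+\Theta\big(\min\{H,\ \ln\ln(1/\varepsilon)\}\big),$$

where $2^H$ is the number of sets of at most $n+1$ functions. The upper bound comes from a method which, near the solution, converges quadratically at all but $O(H)$ iterations. It needs no nondegeneracy assumption, and its constants are uniform over the class. For semi-infinite families, we show that no method, deterministic or randomized, improves on the rate 3/2 of Polak, Mayne and Higgins. Uniform quadratic convergence is still possible for bounded data which depend linearly on an index in a fixed compact semialgebraic set.

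## KEY WORDS

Newton's method, minimax problems, semi-infinite optimization, degeneracy, order of convergence, lower bounds.

## 1. INTRODUCTION

This paper has two aims. The first is to decide whether the rate 3/2 of Newton's method for semi-infinite minimax problems can be improved. The second is to determine how the rate 2 of smooth optimization turns into 3/2 as the number of functions grows. Both concern the problem

$$\min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)\triangleq\max_{t\in T}\phi(x,t). \tag{1.1}$$

Polak, Mayne and Higgins [14] replaced each $\phi(\cdot,t)$ by its quadratic Taylor polynomial and minimized the resulting maximum. For strongly convex functions with Lipschitz Hessians, they proved convergence with rate at least 3/2, assuming nothing about the set of maximizers. Their estimate is also independent of the size of $T$, which allowed them to refine a discretization of $T$ without losing the rate. The same exponent appears in Anitescu's analysis of degenerate nonlinear programs [1]. It is also the limiting order of the serious steps of Gebken and Ulbrich [8], for quadratic models and quadratic growth.

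For finite $T$, quadratic convergence is classical under linear independence and strict complementarity [15]. Stabilized sequential quadratic programming retains fast convergence without these conditions [18, 7], and has recently been extended to piecewise linear-quadratic composite problems [9]. For semidefinite constraints, see [19, 3], where constraint qualifications are imposed. In these theorems, the neighborhood of fast convergence depends on a nondegeneracy constant or an error bound of the individual problem. They therefore give no bound on when the fast phase begins, for a nearly degenerate problem or for a sequence of discretizations.

Limits on the order of iterative methods have been studied for smooth equations [5, 17]. For smooth strongly convex minimization, the number of second order evaluations is known to grow like $\ln\ln(1/\varepsilon)$ [12, 2]. A bound of this form does not distinguish between the orders 2 and 3/2, which affect only the leading coefficient.

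We count *calls*. A call at $z$ returns $\phi(z,t)$, $\nabla_x\phi(z,t)$ and $\phi_{xx}(z,t)$ for all $t\in T$, which is the information used in one Newton iteration. Let

$$H=H(n,q)\triangleq\log_2\sum_{j=0}^{n+1}\binom qj,\qquad \lambda_\rho(\varepsilon)\triangleq\log_\rho\ln(1/\varepsilon). \tag{1.2}$$

Thus $H=q$ when $q\le n+1$, and $H$ is of order $n\ln(q/n)$ when $q\ge2n$. Under the assumptions of [14], and for methods which know the constants in these assumptions, we prove the following.

*(i)* When $|T|=q$, there is a method with one call per iteration which, near the solution, converges quadratically at all but $29H$ iterations. Neither the neighborhood nor the constant depends on $n$, $q$ or the geometry of the gradients.

*(ii)* When $|T|=q$ and the solution lies in a given ball, the optimal deterministic number of calls $N$ satisfies

$$\min\{\lambda_2+H/27,\ \lambda_{3/2}\}-C\ \le\ N\ \le\ \min\{\lambda_2+12H,\ \lambda_{3/2}\}+C, \tag{1.3}$$

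with $C$ independent of $n$, $q$ and $\varepsilon$. Hence nonsmoothness delays quadratic convergence by an amount proportional to the number of bits needed to name an active set.

*(iii)* When $T=[0,1]$, no method has order greater than 3/2, even with randomization, memory and many calls per iteration. If the data are infinitely differentiable, no deterministic method with one call per iteration has order greater than $3/2+(2/3)^{n-1}$.

*(iv)* When $\phi(x,t)=\langle t,c(x)\rangle$, with $T$ a fixed compact semialgebraic set and $c$ and its derivatives bounded, there is a locally convergent method with a uniformly bounded number of non-quadratic steps.

These are statements about calls, and not about arithmetic. In particular, the method in *(i)* solves about $2^H$ small convex problems per iteration.

Section 2 recalls the basic estimate for Newton's method. We prove *(i)* in Section 3, *(ii)* in Section 4, *(iii)* in Section 5 and *(iv)* in Section 6. An example in Section 7 shows that Newton's method itself has neither property *(i)* nor property *(iv)*.

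## 2. THE NEWTON STEP

**Assumption 2.1:** The set $T$ is a compact metric space, and $\phi$, $\nabla_x\phi$ and $\phi_{xx}$ are continuous. There are constants $0<m<M$ and $L>0$ such that, for all $x,x',t$,

$$mI\preceq\phi_{xx}(x,t)\preceq MI,\qquad \|\phi_{xx}(x,t)-\phi_{xx}(x',t)\|\le L\|x-x'\|. \tag{2.1}$$

Let $x^*$ be the solution of (1.1), and let $\kappa\triangleq M/m$. In Sections 2, 3 and 6 we measure $x$ in units of $m/L$ and $\phi$ in units of $m^3/L^2$. Then $m=L=1$ and $M=\kappa$.

For a finitely supported probability measure $\mu$ on $T$, we write $\phi_\mu\triangleq\sum_t\mu_t\phi(\cdot,t)$. By the optimality condition and Carathéodory's theorem, there is such a measure $\mu^*$, with support $A^*$, for which

$$|A^*|\le n+1,\qquad \nabla\phi_{\mu^*}(x^*)=0,\qquad \phi(x^*,t)=\psi(x^*)\quad\forall t\in A^*. \tag{2.2}$$

Let $\hat\phi(\cdot,t)$ be the quadratic Taylor polynomial of $\phi(\cdot,t)$ at a point $z$. It differs from $\phi(\cdot,t)$ by at most $\|x-z\|^3/6$ in value and $\|x-z\|^2/2$ in gradient. We define $\hat\psi\triangleq\max_t\hat\phi(\cdot,t)$ and

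$$\hat x(z)\triangleq\arg\min\hat\psi,\qquad \delta(z)\triangleq\tfrac32\|\hat x(z)-z\|,\qquad U(z)\triangleq\{y\mid\|y-\hat x(z)\|\le\delta(z)^{3/2}\}. \tag{2.3}$$

Newton's method is the iteration $x_{i+1}=\hat x(x_i)$. The next lemma is the local theorem of [14], with explicit constants.

**Lemma 2.1:** Suppose that Assumption 2.1 holds and that $r\triangleq\|z-x^*\|\le1/9$. Then

$$\|\hat x(z)-x^*\|\le r^{3/2},\qquad r\le\delta(z)\le2r,\qquad x^*\in U(z). \tag{2.4}$$

**Proof:** Let $s=\|\hat x(z)-x^*\|$. Both $\hat\psi$ and $\hat\phi_{\mu^*}$ are strongly convex with modulus 1. Hence

$$\psi(x^*)+\frac{r^3}6\ge\hat\psi(x^*)\ge\hat\phi_{\mu^*}(\hat x(z))+\frac{s^2}2\ge\psi(x^*)-\frac{r^3}6-\frac{r^2s}2+s^2 .$$

Thus $s^2\le r^3/3+r^2s/2$, which implies that $s\le r^{3/2}\le r/3$. The other two assertions follow. □

## 3. A UNIFORMLY QUADRATIC METHOD FOR FINITE PROBLEMS

A *predictor* is a rule which produces a point $y(z)\in U(z)$ from the result of a call at $z$. We say that it is *$K$-accurate at $z$* if $\|y(z)-x^*\|\le K\delta(z)^2$.

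We will have one predictor for each possible active set, and will combine them by the weighted majority rule of Littlestone and Warmuth [10]. That rule must be told which predictions were accurate. The next call supplies this information, because two steps of order 3/2 have order $9/4>2$.

**Algorithm 3.1 (Weighted Majority Newton Method).**

*Data:* $x_0\in\mathbb R^n$, $K\ge1$, predictors $y_1,\dots,y_J$.

*Step 0:* Set $i=0$ and $w_1=\dots=w_J=1$. Make a call at $x_0$.

*Step 1:* Set $\delta_i=\delta(x_i)$. If $\delta_i=0$, stop. Otherwise compute $y_1(x_i),\dots,y_J(x_i)$.

*Step 2:* Among these points, take as $x_{i+1}$ one which maximizes the total weight of the predictions lying within distance $(2K+4)\delta_i^2$ of it.

*Step 3:* Make a call at $x_{i+1}$. Halve each $w_j$ for which $\|y_j(x_i)-\hat x(x_{i+1})\|>(K+1)\delta_i^2$.

*Step 4:* Increase $i$ by one and return to Step 1. □

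We write $r_i\triangleq\|x_i-x^*\|$. If the algorithm stops, we regard the last iterate as repeated.

**Lemma 3.1:** Suppose that Assumption 2.1 holds and that $r_0\le2^{-9}/K$.

*(a)* For all $i$, $r_i\le\delta_i\le2r_i\le2^{-8}$ and $\delta_{i+1}\le\delta_i^{5/4}$.

*(b)* Suppose that one of the predictors is $K$-accurate at all but $b$ of the iterates. Then $r_{i+1}\le36Kr_i^2$ for all but at most $(b+\log_2J)/\log_2(4/3)$ values of $i$, and $r_i\le\exp(-2^{i-b}/J)$ for all $i$.

**Proof:** *(a)* Since $x_{i+1}$ and $x^*$ both lie in $U(x_i)$,

$$r_{i+1}\le2\delta_i^{3/2}. \tag{3.1}$$

Hence $\delta_{i+1}\le4\delta_i^{3/2}\le\delta_i^{5/4}$, and *(a)* follows by induction from Lemma 2.1.

*(b)* By (2.4) and (3.1), $\|\hat x(x_{i+1})-x^*\|\le2^{3/2}\delta_i^{9/4}\le\delta_i^2$. Consequently a $K$-accurate prediction keeps its weight in Step 3. Also, every prediction which keeps its weight lies within $(K+2)\delta_i^2$ of $x^*$.

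Suppose that these surviving predictions carry more than half of the total weight. Then the ball of radius $(2K+4)\delta_i^2$ about any one of them contains more than half of the weight. By Step 2, so does the ball about $x_{i+1}$, which must therefore contain a surviving prediction. Hence $r_{i+1}\le(3K+6)\delta_i^2\le36Kr_i^2$.

At every other iteration, the total weight falls to at most 3/4 of its value. The weight of the predictor in the hypothesis stays at or above $2^{-b}$. Therefore the number $E$ of such iterations satisfies

$$2^{-b}\le J(3/4)^E. \tag{3.2}$$

This proves the first assertion. For the second, let $u_i=36Kr_i$, so that $\ln(1/u_0)\ge1$. By (3.1), $u_{i+1}\le u_i^{3/2}$ always, while $u_{i+1}\le u_i^2$ with at most $E$ exceptions. Hence $\ln(1/u_i)\ge2^i(3/4)^E\ge2^{i-b}/J$. □

We now construct the predictors. Given a call at $z$, let $\ell_t$ be the linearization of $\hat\phi(\cdot,t)$ at $\hat x(z)$, and let $g_t$ be its gradient. For a nonempty finite set $A\subset T$, let $\mu_A$ minimize $\|\sum_t\mu_tg_t\|$ over the probability measures on $A$, and define

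$$s_A(y)\triangleq\max_{t\in A}\ell_t(y)-\min_{t\in A}\ell_t(y),\qquad y_A(z)\triangleq\arg\min_{y\in U(z)}\big\{\hat\phi_{\mu_A}(y)+\delta(z)s_A(y)\big\}. \tag{3.3}$$

The penalty in this convex problem limits the change in the multiplier, as does the stabilizing term in [18].

Let $G$ be the linear map $\nu\mapsto\sum_{t\in A^*}\nu_t\nabla_x\phi(x^*,t)$, restricted to the subspace $\sum_t\nu_t=0$. It has $|A^*|-1$ singular values, which may be arbitrarily small. Each of them, however, matters only over a limited range of scales.

**Lemma 3.2:** Suppose that Assumption 2.1 holds, that $\|z-x^*\|\le1/9$, and that $\delta=\delta(z)>0$ satisfies

$$4\kappa|A^*|^{1/2}\delta^{1/4}\le1. \tag{3.4}$$

If $G$ has no singular value in $(\delta^2,\delta^{1/4})$, then $y_{A^*}$ is $5\kappa$-accurate at $z$.

**Proof:** Write $A=A^*$, $\mu=\mu_A$ and $y=y_A(z)$. By Lemma 2.1, (2.2) and the Taylor estimates,

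$$\|g_t-\nabla_x\phi(x^*,t)\|\le2\kappa\delta^{3/2},\qquad s_A(x^*)\le\delta^3/3+\kappa\delta^3/2\le\kappa\delta^3. \tag{3.5}$$

By the choice of $\mu$, we have $\|\sum\mu_tg_t\|\le\|\sum\mu^*_tg_t\|\le2\kappa\delta^{3/2}$. Hence $\nu\triangleq\mu-\mu^*$ satisfies $\|G\nu\|\le4\kappa\delta^{3/2}$ and $\|\nu\|\le\sqrt2$.

Split $\nu=\nu'+\nu''$, where $\nu'$ corresponds to the singular values which are at least $\delta^{1/4}$, and $\nu''$ to those which are at most $\delta^2$. Since $G\nu'$ and $G\nu''$ are orthogonal, (3.4) gives

$$\sum_t|\nu'_t|\le4\kappa|A|^{1/2}\delta^{5/4}\le\delta,\qquad \|G\nu''\|\le\sqrt2\,\delta^2. \tag{3.6}$$

The vector $\nabla\hat\phi_\mu(x^*)$ lies within $\delta^2/2$ of $G\nu$. Therefore

$$\Big\|\nabla\hat\phi_\mu(x^*)-\sum_t\nu'_tg_t\Big\|\le\delta^2/2+\sqrt2\,\delta^2+2\kappa\delta^{5/2}\le3\delta^2. \tag{3.7}$$

Let $h=y-x^*$. Since $\sum\nu'_t=0$,

$$\sum_t\nu'_t\langle g_t,h\rangle=\sum_t\nu'_t\big(\ell_t(y)-\ell_t(x^*)\big)\ge-\delta\big(s_A(y)+s_A(x^*)\big). \tag{3.8}$$

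The point $x^*$ is feasible in (3.3). Using the strong convexity of the objective in (3.3), and then that of $\hat\phi_\mu$, we obtain

$$\|h\|^2+\langle\nabla\hat\phi_\mu(x^*),h\rangle\le\delta s_A(x^*)-\delta s_A(y).$$

By (3.5), (3.7) and (3.8), it follows that $\|h\|^2\le2\kappa\delta^4+3\delta^2\|h\|$. Hence $\|h\|\le(3+\sqrt{2\kappa})\delta^2\le5\kappa\delta^2$. □

**Theorem 3.1:** Suppose that Assumption 2.1 holds with $m=L=1$, that $|T|=q$, and that $r_0\le(4\kappa)^{-6}$. Let Algorithm 3.1 use $K=5\kappa$ and all the predictors $y_A$ with $1\le|A|\le n+1$. Then

$$\|x_{i+1}-x^*\|\le180\kappa\|x_i-x^*\|^2 \tag{3.9a}$$

for all but at most $29H$ values of $i$, and, for all $i$,

$$\|x_i-x^*\|\le\exp(-2^{i-12H}). \tag{3.9b}$$

**Proof:** By Lemma 3.1 *(a)*, $\delta_i\le4^{-i}\delta_0\le4^{-i}(4\kappa)^{-4}$. Hence (3.4) holds for all $i\ge|A^*|$.

A number $\sigma$ lies in $(\delta_i^2,\delta_i^{1/4})$ only if $0<\sigma<1$ and $\frac12\ln(1/\sigma)<\ln(1/\delta_i)<4\ln(1/\sigma)$. The quantity $\ln(1/\delta_i)$ grows by a factor of at least 5/4 per iteration, and $(5/4)^{10}>8$. Thus this happens for at most ten values of $i$.

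By Lemma 3.2, the predictor $y_{A^*}$ is therefore $K$-accurate at all but $b\le11|A^*|$ iterates. Since $|A^*|\le\min\{n+1,q\}\le H$ and $\log_2J\le H$, we have $b+\log_2J\le12H$. The result now follows from Lemma 3.1 *(b)*. □

## 4. THE COMPLEXITY OF FINITE PROBLEMS

Fix $0<m<M$, $L>0$ and $R>0$. We call a problem *admissible* if it satisfies Assumption 2.1 and $\|x^*\|\le R$. A deterministic method selects each call, and its output, as an arbitrary function of the earlier answers. Let $N(n,q,\varepsilon)$ be the least number of calls with which some such method finds a point within distance $\varepsilon$ of $x^*$, for every admissible problem with $|T|=q$.

As in [12], we construct a hard problem while the method runs. Its Hessians will be close to $I$, its third derivatives small, and its solution close to $0$. Multiplication by $(m+M)/2$, which we leave implicit, then makes it admissible.

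We let $\chi$ denote a smooth radial function with values in $[0,1]$, equal to 1 on the ball of radius 1/2 and supported in the open unit ball. The operator norms of its first three derivatives can be bounded independently of the dimension.

**Lemma 4.1:** There is a constant $C=C(m,M,L,R)$ with the following property. Let $p\ge1$ and $d\ge0$ be integers with $2p-1\le n$ and $p2^d\le q$, and let $S=pd$. Put $\gamma_k=3/2$ for $k\le S$ and $\gamma_k=2$ for $k>S$. Then for every deterministic method there is an admissible problem with $|T|=q$ on which its calls $x_1,x_2,\dots$ satisfy

$$\|x_k-x^*\|\ge\exp(-C\gamma_1\cdots\gamma_k)\qquad\forall k\ge1. \tag{4.1}$$

**Proof:** *(a) Scales.* For a small $\tau\in(0,1/8)$, let $h_0=\tau$ and $h_k=\tau2^{-k}h_{k-1}^{\gamma_k}$. Then $h_k\le h_{k-1}/4$. Taking logarithms and dividing by $\gamma_1\cdots\gamma_k\ge(3/2)^k$, we see that

$$\ln(2/h_k)\le C\gamma_1\cdots\gamma_k, \tag{4.2}$$

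with $C$ depending only on $\tau$.

Divide $\{1,\dots,S\}$ into consecutive blocks $P_1,\dots,P_p$ of length $d$. Let $i(k)=i$ for $k\in P_i$, and let $i(k)=1$ for $k>S$. Given signs $s_k=\pm1$, define points of $\mathbb R^p$ by

$$y^0=0,\qquad y^k=y^{k-1}+s_kh_k\mathbf e_{i(k)},\qquad y^*=\lim_k y^k,$$

where the $\mathbf e_i$ are the coordinate vectors. Let $B_k$ be the open ball with center $y^k$ and radius $h_k$, and let $\chi_k(y)=\chi((y-y^k)/h_k)$. The balls are nested and $\|y^*-y^k\|\le h_k/3$, so that each $\chi_k$ equals 1 near $y^*$. The two choices of $s_k$ give disjoint balls $B_k$.

*(b) The functions.* Let $\theta_i=2^{-i}$ for $i<p$ and $\theta_p=2^{1-p}$, so that $\sum\theta_i=1$. Let $Z=\{z\in\mathbb R^p\mid\sum\theta_iz_i=0\}$, and identify $\mathbb R^n$ with the space of triples $x=(y,z,v)\in\mathbb R^p\times Z\times\mathbb R^{n-2p+1}$. For a large $\Gamma$, define $\zeta:\mathbb R^p\to Z$ and $F:\mathbb R^n\to\mathbb R$ by

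$$\zeta_i(y)=\frac{y_i^2/\theta_i-\|y\|^2}{2\Gamma},\qquad F(x)=\tfrac12\|x\|^2+\chi(x)\big(\tfrac12\|\zeta(y)\|^2-\langle z,\zeta(y)\rangle\big).$$

The indices are the pairs $t=(i,\sigma)$, with $1\le i\le p$ and $\sigma\in\{\pm1\}^{P_i}$. Some are repeated if $q>p2^d$. With $c_\sigma=\sum_{k\in P_i}\sigma_kh_k$, we set

$$\phi(x,t)=F(x)+\Gamma z_i+\frac1{\theta_i}\Big[\tfrac12c_\sigma^2-c_\sigma y_i-\sum_{k\in P_i,\ \sigma_k\ne s_k}8h_k^2\chi_{k-1}(y)+W_i(y)\Big], \tag{4.3a}$$

where $W_i=0$ for $i>1$, and

$$W_1(y)=\sum_{k>S}\tfrac12\chi_{k-1}(y)\big[(y_1-y_1^k)^2-(y_1-y_1^{k-1})^2\big]. \tag{4.3b}$$

Consider the term of (4.3a, b) which contains $\chi_{k-1}$. Its derivatives up to order three are bounded by an absolute constant times $2^kh_k^2/h_{k-1}^3$ if $k\le S$, and times $h_k/h_{k-1}^2$ if $k>S$. Both ratios are at most $\tau2^{-k}$. Hence the series converges in $C^3$. The bounds (2.1) hold when $\tau$ is small in terms of $m,M,L$, and $\Gamma$ is large in terms of these constants and $p$.

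*(c) The solution.* Let $\bar x=(y^*,\zeta(y^*),0)$. Decreasing $\tau$ and increasing $\Gamma$, we may assume that $\|\bar x\|<\min\{R,1/2\}$. Near $\bar x$, with $w=z-\zeta(y)\in Z$,

$$F(x)+\Gamma z_i+\frac{\frac12c_\sigma^2-c_\sigma y_i}{\theta_i}=\tfrac12\|w\|^2+\tfrac12\|v\|^2+\Gamma w_i+\frac{(y_i-c_\sigma)^2}{2\theta_i}. \tag{4.4}$$

The series (4.3b) telescopes at $y^*$. There $W_1$ has the same value and gradient as $\frac12(y_1-y_1^*)^2-\frac12(y_1-y_1^S)^2$. In particular, $W_1(y^*)\le0$.

Suppose that $\sigma$ agrees with $s$ on $P_i$, so that $c_\sigma=y_i^S$. Then $\phi(\bar x,t)=0$ and $\nabla_x\phi(\bar x,t)=\Gamma\nabla w_i(\bar x)$. The combination of these $p$ gradients with weights $\theta_i$ is zero, because $w\in Z$.

Otherwise, let $k$ be the first index at which $\sigma_k\ne s_k$. Then $|y_i^*-c_\sigma|\le2\sum_{j\ge k}h_j\le4h_k$, and hence $\phi(\bar x,t)\le0$. It follows that $x^*=\bar x$.

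*(d) The signs.* When the method makes its $k$-th call, choose $s_k$ so that the $y$-component of $x_k$ lies outside $B_k$. The terms containing $\chi_j$ with $j\ge k$ then vanish near $x_k$, whatever the later signs may be. The remaining terms depend only on $s_1,\dots,s_k$, so the answer is determined. Finally, $\|x_k-x^*\|\ge h_k/2$, and (4.1) follows from (4.2). □

We can now prove the main theorem.

**Theorem 4.1:** There is a constant $C=C(m,M,L,R)$ such that, for all $n,q\ge1$ and $0<\varepsilon<1/e$,

$$\min\{\lambda_2(\varepsilon)+H/27,\ \lambda_{3/2}(\varepsilon)\}-C\le N(n,q,\varepsilon)\le\min\{\lambda_2(\varepsilon)+12H,\ \lambda_{3/2}(\varepsilon)\}+C. \tag{4.5}$$

**Proof:** *(a) The upper bound.* We reach the neighborhood in Theorem 3.1 by the gradient method for minimax problems [13, Section 2.3]. Given $z$, let $z_+$ minimize

$$V(x)=\max_t\{\phi(z,t)+\langle\nabla_x\phi(z,t),x-z\rangle\}+\tfrac M2\|x-z\|^2 .$$

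Since $V\ge\psi$,

$$\psi(x^*)+\tfrac M2\|z_+-x^*\|^2\le V(x^*)\le\psi(x^*)+\tfrac{M-m}2\|z-x^*\|^2 .$$

Thus the number of calls needed, starting from $0$, depends only on $m,M,L,R$. We then apply either Theorem 3.1, or Newton's method and Lemma 2.1. The change of units affects only $C$.

*(b) The lower bound.* For $q=1$, take $p=1$ and $d=0$. For $q\ge2$, take $p=\min\{\lceil n/2\rceil,\lfloor q/2\rfloor\}$ and $d=\lfloor\log_2(q/p)\rfloor\ge1$. If $p=\lfloor q/2\rfloor$, then $H\le q\le3pd$. Otherwise $p\le n+1\le\min\{3p,q\}$, and

$$H\le(n+1)\log_2\frac{eq}{n+1}\le3p(d+1+\log_2e)\le11pd .$$

In all cases $S=pd\ge(H-1)/11$.

Regard the output after $N$ calls as call number $k=N+1$. Lemma 4.1 gives $C\gamma_1\cdots\gamma_k\ge\ln(1/\varepsilon)$. If $k\le S$, then $k\ge\lambda_{3/2}(\varepsilon)-\log_{3/2}C$. If $k>S$, then $k\ge\lambda_2(\varepsilon)+S\log_2(4/3)-\log_2C$. Since $\log_2(4/3)>11/27$, the result follows. □

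**Comment 4.1:** Lemma 4.1 with $p=1$ shows that $N(n,q,\varepsilon)=\lambda_{3/2}(\varepsilon)+O(1)$ as soon as $q\ge\ln^2(1/\varepsilon)$. The rules of [14] call for grids whose size is a power of $1/\varepsilon$. Finite problems of that size are therefore already as hard, in number of calls, as semi-infinite ones. □

## 5. SEMI-INFINITE PROBLEMS

We now show that, for $T=[0,1]$, the slow phase can last forever on a single problem which is smooth in $t$.

Suppose that we are given integers $b_k\ge2$ with $b_k=O(4^k)$, vectors $a_{k,1},\dots,a_{k,b_k}$ in the unit ball, and numbers $0<h_k\le\exp(-k^3)$ with $h_{k+1}\le h_k/2$. For a sequence $j=(j_1,j_2,\dots)$ with $1\le j_k\le b_k$, write

$$j|k=(j_1,\dots,j_k),\qquad \xi_k=\sum_{i\le k}h_ia_{i,j_i},\qquad \xi=\lim_k\xi_k .$$

**Lemma 5.1:** There are a $C^\infty$ curve $\gamma:[0,1]\to\mathbb R^n$, independent of $j$, and $C^\infty$ functions $\beta_{j|k}:[0,1]\to[0,1]$, with the following properties. The derivatives of $\beta_{j|k}$ of any fixed order are bounded by $\exp(O(k^2))$. If the functions $g_k$ satisfy $g_k(\xi)\ge8h_k^2$ for all $k$ and $\sum|g_k|$ converges uniformly, then $\xi$ is the solution of (1.1) for

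$$\phi(x,t)=\tfrac12\|x-\gamma(t)\|^2-\sum_{k\ge1}\beta_{j|k}(t)g_k(x). \tag{5.1}$$

**Proof:** Let $I_\emptyset=[0,1]$. For a word $w$ of length $k-1$, split the middle third of $I_w$ into $b_k$ equal cells, and let $I_{wl}$ be the closed middle third of the $l$-th cell. Intervals of level $k$ have length $\exp(-O(k^2))$.

Let $\omega_{wl}$ be a smooth function with values in $[0,1]$, supported inside this cell and equal to 1 on $I_{wl}$. Let $\gamma$ be the sum of $h_ka_{k,l}\omega_{wl}$ over all $k,w,l$. Let $\beta_w$ equal 1 outside $I_w$ and 0 on the middle third of $I_w$. Taking rescaled copies of fixed functions, we obtain the derivative bounds, and hence the smoothness of $\gamma$.

Let $t^*$ be the common point of the intervals $I_{j|k}$. Then $\gamma(t^*)=\xi$ and $\phi(x,t^*)=\frac12\|x-\xi\|^2$. For $t\ne t^*$, let $k$ be the first index with $t\notin I_{j|k}$. Then $\beta_{j|k}(t)=1$ and $\|\gamma(t)-\xi\|\le2\sum_{i\ge k}h_i\le4h_k$, so that $\phi(\xi,t)\le0$. Hence $\psi(\xi)=0$, while $\psi(x)\ge\frac12\|x-\xi\|^2$ for all $x$. □

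**Theorem 5.1:** Let $n\ge1$, and let $b\ge2$ be an integer. Consider a method, deterministic or measurably randomized, which makes at most $2^k$ simultaneous calls in round $k$. There are a constant $C$ and an admissible problem on $T=[0,1]$, with $\phi$, $\nabla_x\phi$ and $\phi_{xx}$ infinitely differentiable in $t$, such that the following holds with probability at least $1-1/b$. For every $k$, every point $x$ called in round $k$ satisfies

$$\|x-x^*\|\ge\exp\big(-C(3/2)^k\big). \tag{5.2}$$

**Proof:** Take $b_k=b4^k$ and $a_{k,l}=(l/b_k)\mathbf e_1$. For a small $\tau>0$, define

$$r_0=1,\qquad h_k=\tau\exp(-k^3)\,r_{k-1}^{3/2},\qquad r_k=\frac{h_k}{2b_k},\qquad g_k(x)=8h_k^2\,\chi\Big(\frac{x-\xi_{k-1}}{r_{k-1}}\Big).$$

As in (4.2), $\ln(2/r_k)\le C(3/2)^k$. The open balls $B_k$ with center $\xi_k$ and radius $r_k$ are nested, and $\|\xi-\xi_k\|\le r_k/4$. Different values of $j_k$ give disjoint balls $B_k$.

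The derivatives of $g_k$ up to order three are $O(\tau^2\exp(-2k^3))$, and $g_k(\xi)=8h_k^2$. Hence (5.1) is admissible, has the stated smoothness, and has the solution $\xi$.

Choose the $j_k$ independently and uniformly. Consider a simulated run in which round $k$ is answered using only the first $k$ terms of the series in (5.1). The points of round $k$ are then independent of $j_k$. The probability that one of them lies in $B_k$ is at most $2^k/b_k$, and these bounds sum to $1/b$.

Suppose that none of these events occurs. Since $g_i$ is supported in $B_k$ for $i>k$, all the simulated answers are correct. Moreover, the points of round $k$ are at distance at least $r_k/2$ from $\xi$. By Fubini's theorem, some fixed sequence $j$ has the required property. □

An estimate produced by the method can be included among the calls of the next round, so (5.2) applies to estimates as well.

The preceding proof uses the absence of bounds on higher derivatives in $x$. When these exist, earlier calls carry additional information. We bound its value by means of polynomials which vanish at the earlier calls, a device used for equations in [5, 17]. Let $\rho_n>1$ be the root of

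$$2\rho(1-\rho^{-n})=3. \tag{5.3}$$

Then $\rho_1=5/2$, $\rho_2=2$, and $\rho_n<2$ for $n\ge3$. Also, $\rho_n-3/2=\rho_n^{1-n}\le(2/3)^{n-1}$.

**Theorem 5.2:** Consider a deterministic method which uses its first $k-1$ answers to select its next call $x_k$ and an estimate $x_k'$. There are a constant $C$ and an admissible problem on $T=[0,1]$, with $\phi$ infinitely differentiable in $(x,t)$ and entire in $x$, such that $\|x_k'-x^*\|\ge\exp(-C\rho_n^k)$ for all $k$.

**Proof:** Take $b_k=2n+1$. At every level, use the same points $a_1,\dots,a_{2n+1}$, no $n+1$ of which lie on a hyperplane. There is a $\theta\in(0,1)$ such that at most $n$ of them lie within distance $2\theta$ of any hyperplane. Let $S_k$ be the set of positive integers of the form $k-1-ln$, $l\ge0$. For a small $\tau>0$, define

$$\alpha_k=\tau\exp(-2k^3),\qquad 16h_k^2=\alpha_k\prod_{i\in S_k}(\theta h_i)^3. \tag{5.4}$$

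Then $h_{k+1}\le\theta h_k/2$, $\|\xi-\xi_k\|\le\theta h_k$ and $\|\xi\|\le1/2$.

At call $k$, take a hyperplane through those of $x_k,\dots,x_{k-n+1}$ which exist, and a second hyperplane through $x_k'$. Choose $j_k$ so that $\xi_k$ is at distance at least $2\theta h_k$ from both. Then $\|x_k'-\xi\|\ge\theta h_k$.

Let $d_k$ be the signed distance to the first hyperplane, positive at $\xi_k$, and let $\ell_k=d_k/\max\{1,|d_k(0)|\}$. Then $|\ell_k(x)|\le1+\|x\|$ and $\ell_k(\xi)\ge\theta h_k$. Define

$$g_k(x)=\alpha_k\exp(-\|x\|^2)\prod_{i\in S_k}\ell_i(x)^3. \tag{5.5}$$

This function vanishes, with its first two derivatives, at $x_1,\dots,x_{k-1}$. Hence the answer to call $k$ involves only the first $k$ terms of (5.1), which are already determined. By (5.4), $g_k(\xi)\ge8h_k^2$.

On every complex strip $\|\operatorname{Im}x\|\le s$, the extension of $g_k$ is bounded by $\alpha_k\exp(O(k^2))$. Cauchy's estimates show that (5.1) has the stated smoothness, and is admissible for small $\tau$.

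Finally, let $u_k=\rho_n^{-k}\ln(1/h_k)$. Equation (5.3) states that $\frac32\sum_{l\ge0}\rho_n^{-1-ln}=1$. Hence (5.4) gives $u_k\le\max_{i<k}u_i+O(k^3\rho_n^{-k})$, and the sequence $u_k$ is bounded. □

## 6. SEMIALGEBRAIC INDEX SETS

The curve in Lemma 5.1 branches at infinitely many scales. We now show that an algebraic structure on the index set limits the number of slow steps, even when there is a continuum of maximizers.

**Assumption 6.1:** The set $T\subset\mathbb R^l$ is compact and semialgebraic, and $\phi(x,t)=\langle t,c(x)\rangle$. On the unit ball about $x^*$, the norms of $c$, $c'$ and $c''$, and the Lipschitz constant of $c''$, are at most $\Lambda\ge1$. Both $T$ and $\Lambda$ are known to the method.

This includes the largest eigenvalue of a matrix function, and functions $\phi$ which are polynomials of fixed degree in a scalar index. We may replace $T$ by its convex hull and project $c$ onto the span of $T$. A call at $z$ then determines the quadratic Taylor polynomial $\hat c$ of $c$ at $z$.

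We give pairs $a=(v,G)\in\mathbb R^l\times\mathbb R^{l\times n}$ the norm $\max\{\|v\|,\|G\|\}$. Let $\mathcal K$ be the set of pairs with $\|a\|\le\Lambda$ for which some maximizer $\mu$ of $\langle\cdot,v\rangle$ over $T$ satisfies $G^{\mathsf T}\mu=0$. This set is compact and semialgebraic, and it contains $a^*\triangleq(c(x^*),c'(x^*))$.

We use four standard facts [4, 6].

- A semialgebraic multifunction with nonempty values has a semialgebraic selection.
- The domain of a semialgebraic map can be partitioned into finitely many semialgebraic $C^1$ manifolds on which the map is $C^1$.
- For a nonempty semialgebraic set $S$, the set $\bar S\setminus S$ has smaller dimension than $S$.
- A real semialgebraic function of $s>0$ is $O(s^{-\omega})$ as $s\to0$, for some $\omega$.

Fix a semialgebraic selection $\mu(a)$ of the multipliers on $\mathcal K$, and let $D=\dim\mathcal K$. The next lemma is an elementary relative of Mostowski's Lipschitz stratifications [11].

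**Lemma 6.1:** There are compact semialgebraic sets $\emptyset=Z_{-1}\subset Z_0\subset\dots\subset Z_D=\mathcal K$ and constants $C,\omega\ge1$ such that

$$d_{j-1}(a')^\omega\,\|\mu(a)-\mu(a')\|\le C\|a-a'\|\qquad\forall a,a'\in Z_j, \tag{6.1}$$

where $d_j\triangleq\min\{1,\operatorname{dist}(\cdot,Z_j)\}$ and $d_{-1}\triangleq1$.

**Proof:** Given $Z_j$, of dimension at most $j$, let $Z_{j-1}$ be the set of its points which have no neighborhood in $Z_j$ on which $\mu$ is Lipschitz. This set is closed and semialgebraic.

Partition $Z_j$ into manifolds on which $\mu$ is $C^1$. A point which lies in the closure of only one piece is not in $Z_{j-1}$. Hence $\dim Z_{j-1}<j$.

For $0<s\le1$, consider the supremum of $\|\mu(a)-\mu(a')\|/\|a-a'\|$ over distinct $a,a'\in Z_j$ with $d_{j-1}(a')\ge s$, taken to be zero if there are no such points. It is finite, by compactness and the boundedness of $\mu$. It is also semialgebraic and monotone in $s$, and hence at most $Cs^{-\omega}$. □

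We define one predictor, which selects the most degenerate description consistent with the data. Given a call at $z$, with $\delta=\delta(z)$, find the least $j$ for which there are $y\in U(z)$ and $(v,G)\in Z_j$ with

$$\|\hat c(y)-v\|\le2\Lambda\delta^3,\qquad \|\hat c'(y)-G\|\le2\Lambda\delta^2. \tag{6.2}$$

Let $y(z)$ be such a point $y$. For $z$ near $x^*$, the choice $y=x^*$, $(v,G)=a^*$ shows that it exists.

**Theorem 6.1:** Suppose that Assumptions 2.1 and 6.1 hold, with $m=L=1$. There are constants $\bar r>0$, $C$ and $b$, depending only on $n,T,\kappa,\Lambda$, with the following property. If $\|x_0-x^*\|\le\bar r$ and $x_{i+1}=y(x_i)$, then

$$\|x_{i+1}-x^*\|\le C\|x_i-x^*\|^2$$

for all but at most $b$ values of $i$, and $\|x_i-x^*\|\le\exp(-2^{i-b})$ for all $i$.

**Proof:** In this proof $C$ denotes various constants with the stated dependence. Let $z\ne x^*$ be near $x^*$. Suppose that none of the numbers $d_j(a^*)$ lies in $(\delta^3,\delta^{1/(2\omega)})$.

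Let $j$ be the least index with $d_j(a^*)\le\delta^3$, so that $d_{j-1}(a^*)\ge\delta^{1/(2\omega)}$. Choose $a'=(v',G')\in Z_j$ within distance $\delta^3$ of $a^*$. Then $x^*$ and $a'$ satisfy (6.2).

Let $y$ and $a=(v,G)$ be the points selected by the predictor, and let $s=\|y-x^*\|\le2\delta^{3/2}$. By (6.2),

$$\|c(y)-v\|\le C\delta^3,\qquad\|c'(y)-G\|\le C\delta^2,\qquad\|a-a^*\|\le C(s+\delta^2). \tag{6.3}$$

Since the predictor takes the least index, $a\in Z_j$. Put $\nu=\mu(a)$ and $\nu'=\mu(a')$. As $d_{j-1}(a')\ge\frac12\delta^{1/(2\omega)}$, Lemma 6.1 gives

$$\|\nu-\nu'\|\le C\delta^{-1/2}(s+\delta^2). \tag{6.4}$$

Add the strong convexity inequality for $\langle\nu,c(\cdot)\rangle$ at $y$ to that for $\langle\nu',c(\cdot)\rangle$ at $x^*$. The result is

$$s^2\le\big(\|c'(y)^{\mathsf T}\nu\|+\|c'(x^*)^{\mathsf T}\nu'\|\big)s+\langle\nu'-\nu,c(y)\rangle+\langle\nu-\nu',c(x^*)\rangle. \tag{6.5}$$

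By the definition of $\mathcal K$, we have $G^{\mathsf T}\nu=G'^{\mathsf T}\nu'=0$, $\langle\nu'-\nu,v\rangle\le0$ and $\langle\nu-\nu',v'\rangle\le0$. Hence (6.3)–(6.5) yield $s^2\le C\delta^2s+C\delta^{5/2}(s+\delta^2)$. Thus the predictor is $K$-accurate at $z$, for a suitable constant $K\ge1$.

The iteration is Algorithm 3.1 with $J=1$. By Lemma 3.1 *(a)*, each $d_j(a^*)$ lies in $(\delta_i^3,\delta_i^{1/(2\omega)})$ for at most $1+\log_{5/4}(6\omega)$ values of $i$. The theorem follows from Lemma 3.1 *(b)*. □

## 7. AN EXAMPLE

Let $n=1$, $T=[0,1]$ and, for an integer $j\ge3$,

$$\phi(x,t)=\tfrac12x^2-t^jx+tx^3. \tag{7.1}$$

Assumption 2.1 holds once $x^3$ is cut off outside a small neighborhood of $0$. The solution is $x^*=0$, and every $t$ is a maximizer there. For small $z>0$,

$$\hat\phi(x,t)=\tfrac12x^2-t^jx+t(z^3-3z^2x+3zx^2).$$

Substitute $t=s\tau$ and $x=s^j\xi$, with $s=z^{3/(2j-1)}$. As $z\to0$, the convex functions $s^{-2j}\hat\psi$ converge, locally uniformly on $\xi>0$, to

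$$\tfrac12\xi^2+\max_{\tau\ge0}(\tau-\tau^j\xi).$$

The unique minimizer of the limit is $\xi=j^{-j/(2j-1)}$. Therefore

$$\hat x(z)=(1+o(1))\,(z^3/j)^{j/(2j-1)}. \tag{7.2}$$

Thus Newton's method, started at a small $x_0>0$, has order exactly $3j/(2j-1)$. This is $9/5$ for $j=3$ and tends to $3/2$ as $j\to\infty$. The problem satisfies Assumption 6.1, with index $(1,t,t^j)$, so the method of Theorem 6.1 converges quadratically on it.

Now fix $j=3$, and let $t_i$ be the maximizer in the $i$-th Newton subproblem at its solution $x_{i+1}>0$. It is unique by strict concavity in $t$, so that $x_{i+1}$ also minimizes $\hat\phi(\cdot,t_i)$. Replacing $T$ by $\{0,t_0,\dots,t_{q-2}\}$ therefore changes neither $x^*$ nor the first $q-1$ Newton steps. On this problem with at most $q$ functions, Newton's method takes $q-1$ successive steps of order $9/5$. By Theorem 3.1, Algorithm 3.1 takes only $O(\ln q)$ steps which are not quadratic.

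## 8. CONCLUSION

Under the assumptions of [14], the rate 3/2 is the best that any method can guarantee for semi-infinite minimax problems. For finite problems, degeneracy can delay quadratic convergence by at most $O(H)$ calls, however small the singular values of the active gradients may be. Once $\ln\ln(1/\varepsilon)$ exceeds $H$, a worst-case delay of this order is unavoidable for deterministic methods.

Several questions remain. The coefficients $1/27$ and $12$ in (4.5) have not been optimized. We do not know whether a delay of $O(H)$ can be achieved with arithmetic work polynomial in both $n$ and $q$. Finally, Theorem 5.2 rules out quadratic convergence for infinitely differentiable data when $n\ge3$, but it does not decide the case $n=2$.
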